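# The exact learning-rate threshold for Stochastic Gradient Bandits in potential games

Claude

*Autonomous unpublished manuscript*

Research note, January 2027

## Abstract

We study several players who each run a stochastic gradient bandit with a fixed learning rate, and who observe only their own actions and rewards. The game is a finite ordinal potential game without payoff ties. Rewards lie in $[0,1]$, have positive means, and are used without a baseline. We compute an explicit number $\kappa$ that governs the expected Nash regret. If $\kappa>1$, the failure regret is bounded, and a player with $K$ arms and rate $\eta$ has regret asymptotic to $\frac{K-1}{K\eta}\log T$. If $\kappa\le1$, the total regret is $T^{1-\kappa+o(1)}$. In particular, logarithmic regret holds for any number of players if each uses $\eta\le 2\Delta/K$, where $\Delta$ is that player's smallest gap. The constant 2 cannot be increased.

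## Introduction

Baudry (2026) shows that a stochastic gradient bandit (`SGB`) with a small fixed learning rate has bounded failure regret, and expected regret asymptotic to $\frac{K-1}{K\eta}\log T$. His argument lets the reward laws depend on the past, but their means must stay fixed. This fails when the environment contains other learners. We ask for which learning rates the logarithmic law survives, and what replaces it otherwise.

For ordinal potential games without ties, with rewards in $[0,1]$, positive means and no baseline, we prove the following.

1. *The exact threshold and regret exponent.* An explicit number $\kappa$ separates logarithmic from polynomial expected regret. We obtain the logarithmic coefficient on one side and the exponent on the other (Theorem 2.1).

2. *An admissible range that does not depend on the number of players.* The range $2\Delta/K$, conjectured for one learner by Baudry et al. (2025), is sufficient in every such game (Corollary 2.2).

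3. *A second failure mechanism.* Learners can stay at a bad profile from the start. They can also reach an equilibrium and leave it much later. The second mechanism never sets the threshold for one learner, but it does so in a $2\times2$ coordination game.

For one learner, Mei et al. (2024) prove almost sure convergence at every fixed rate. Baudry et al. (2025) exhibit the transition in expected regret for two arms. Lattimore (2026), Jia and Ouyang (2026) and Baudry (2026) give sufficient conditions for $K$ arms.

For several learners, the closest work we know is Li et al. (2026). They obtain logarithmic regret for independent gradient bandits with a common reward under structural conditions, for example when only one profile has a nonzero mean. Other bandit algorithms for potential games have convergence guarantees (Héliou et al., 2017) or worst-case Nash regret of order $T^{4/5}$ (Dong et al., 2024).

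We use the regret decomposition of Baudry et al. (2025) and coordinates built from Jia and Ouyang's subset potentials. Tilting at a Cramér root (Siegmund, 1976) and adding costs along a path (Freidlin and Wentzell, 2012) are classical methods. So are volume arguments for game dynamics (Hofbauer and Sigmund, 1998).

Our results are asymptotic for a fixed game and fixed rates. We do not track the constants in the remainders, and at $\kappa=1$ we only show that regret is $T^{o(1)}$.

Section 1 gives the model. Section 2 states the theorem and proves the upper bounds and the logarithmic asymptotics. Section 3 proves the polynomial lower bound.

## 1 Independent SGB learners

### 1.1 Algorithm, notation, and assumptions

There are $n\ge1$ players. Player $p$ has $K_p\ge2$ arms and a learning rate $\eta_p>0$. Let $K=\max_pK_p$, and let $\mathcal A$ be the set of action profiles. In round $t=0,1,\dots$, the players independently draw $A_{t,p}$ from $\pi_{t,p}=\operatorname{softmax}(\theta_{t,p})$. Player $p$ receives $X_{t,p}$ and updates

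$$\theta_{t+1,p}=\theta_{t,p}+\eta_pX_{t,p}(\mathbf e_{A_{t,p}}-\pi_{t,p}),\qquad\theta_{0,p}=0.\tag{1.1}$$

Each player's logits sum to zero. Distances and volumes refer to the Euclidean space defined by these constraints.

An *edge* at a profile $a$ is a pair $e=(p,j)$ with $j\ne a_p$. It leads to the profile $a^e=(j,a_{-p})$. We write $\theta_e=\theta_{p,j}$ and $\pi_e=\pi_{p,j}$. In a sum over edges, $p$ denotes the player of $e$. We assume:

- **(A1)** Given the past and $A_t=a$, the vector $X_t\in[0,1]^n$ has a law that depends only on $a$. Its expectation is denoted $\mathbb E_a$, and $\mu_p(a)=\mathbb E_a[X_p]>0$.
- **(A2)** There are no ties: $\mu_p(a^e)\neq\mu_p(a)$ for every edge. The edge is *improving* if $\mu_p(a^e)>\mu_p(a)$, and *worsening* otherwise.
- **(A3)** The improving edges form no cycle.

Under (A2), condition (A3) is equivalent to the existence of an ordinal potential (Monderer and Shapley, 1996). It holds in common-reward games and in congestion games. The set $\mathcal N$ of pure Nash equilibria consists of the profiles with no improving edge.

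The instantaneous and cumulative Nash regrets are

$$\Delta^\pi_{t,p}=\max_j\mu_p(j,\pi_{t,-p})-\mu_p(\pi_t),\qquad R_{T,p}=\mathbb E\sum_{t<T}\Delta^\pi_{t,p},\qquad R_T=\sum_pR_{T,p}.$$

The *leader* $\hat a_t$ is the profile of most likely arms, with ties broken by index. Let $q_{t,p}=1-\max_j\pi_{t,p,j}$ and $q_t=\sum_pq_{t,p}$. The failure regret is

$$B_T=\mathbb E\sum_{t<T}\left(\mathbf 1\{\hat a_t\notin\mathcal N\}+q_t^2\right).$$

For $n=1$, $R_T$ is the usual pseudo-regret, and $B_T$ is within constant factors of the failure term of Baudry et al. (2025).

Throughout, $T$ is large, $L=\log T$, and $\mathbb E_t$ is the expectation given the rounds before $t$. The positive constants $c,C$ depend on the game and the rates, and may change from line to line.

### 1.2 The single-player result of Baudry

For rewards in $[0,1]$, Theorem 2.1 and Lemmas 2.2 and 3.1 of Baudry (2026) give the following.

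**Theorem 1.1** (Baudry)**.** *Let $n=1$, with a unique best arm and smallest gap $\Delta_{\min}$. If $\eta Ke^{\eta K}<2\Delta_{\min}$, then $\sup_TB_T<\infty$ and $R_T/\log T\to\frac{K-1}{K\eta}$.*

His result also covers baselines, light-tailed rewards and tied suboptimal arms, which we exclude. Its proof compares all arms with one fixed best arm. In a game, each player's best arm changes as the others learn.

## 2 Main result and detailed analysis

For an edge $e$ at $a$, define

$$\psi_{a,e}(\lambda)=\lambda\eta_p\mu_p(a)+\mathbb E_{a^e}\left[e^{-\lambda\eta_pX_p}\right]-1.$$

This function is strictly convex, vanishes at zero, and tends to $+\infty$ at both ends. Its slope at zero is $\eta_p(\mu_p(a)-\mu_p(a^e))\ne0$. Hence it has one nonzero root $\lambda(a,a^e)$, which is positive exactly when $e$ is improving. We write $\lambda_e$ when $a$ is clear. The root is proportional to $1/\eta_p$. Set

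$$\kappa_{\rm trap}=\min_{a\notin\mathcal N}\sum_{e\text{ improving at }a}\frac{\lambda(a,a^e)}{K_p},\qquad
\kappa_{\rm rel}=\min_{a\in\mathcal N,\ e\text{ at }a}\frac{|\lambda(a,a^e)|+\lambda(a^e,a)}2,$$

and $\kappa=\min\{\kappa_{\rm trap},\kappa_{\rm rel}\}$.

**Theorem 2.1** (Exact threshold and regret exponent)**.** *Assume (A1)–(A3), and fix any positive learning rates.*

*(a) If $\kappa>1$, then $\sup_TB_T<\infty$, and every player satisfies*
$$R_{T,p}=\frac{K_p-1}{K_p\eta_p}\log T+O\big((\log T)^{2/3}\big).$$

*(b) If $\kappa\le1$, then $R_T=T^{1-\kappa+o(1)}$.*

**Corollary 2.2.** *Assume (A1)–(A3), and let $\Delta_p$ be the smallest gain along an improving edge of player $p$. If $\eta_p\le2\Delta_p/K_p$ for all $p$, then the conclusions of (a) hold. This is false with any constant larger than 2.*

*Proof.* The inequality $e^{-x}<1-x+x^2/2$ for $x>0$ gives $\lambda_e\eta_p>2\Delta_p$ on every improving edge. Thus $\lambda_e>K_p\ge2$, and $\kappa>1$.

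For the last claim, let each player face a separate Bernoulli bandit with means $1,1-\Delta,1-2\Delta,\dots$. Take the profile where $p$ plays its second-best arm and the others play their best. It has one improving edge, with $\lambda_e\eta_p=2\Delta(1+O(\Delta))$. So $\eta_p=\gamma\Delta/K_p$ with $\gamma>2$ gives $\kappa<1$ for small $\Delta$. □

**Short discussion of the result.** The number $\kappa_{\rm trap}$ is the cost of staying at a non-equilibrium profile from the start. Every improving arm must then be unlucky. The number $\kappa_{\rm rel}$ is the cost of a *relapse*, in which one player leaves an equilibrium late. By then the others explore so rarely that they need no bad luck to stay in place.

For one player with arms ordered by decreasing mean, $\lambda(i,1)$ is smallest at $i=2$. Thus $\kappa=\kappa_{\rm trap}=\lambda(2,1)/K$.

Now let two players with two arms share a Bernoulli reward, with mean $2/3$ if their arms match and $1/3$ otherwise. Let $x\approx1.594$ and $y\approx1.256$ solve $2(1-e^{-x})=x$ and $e^y-1=2y$. Then

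$$\kappa_{\rm rel}=\frac{x+y}{2\max\{\eta_1,\eta_2\}}<\frac x{2\eta_1}+\frac x{2\eta_2}=\kappa_{\rm trap}.$$

The transition occurs at $\max\{\eta_1,\eta_2\}\approx1.425$ and is caused by relapses.

**Breaking down the level construction.** The *level* of arm $j$ of player $p$ is

$$\ell_{p,j}(\theta)=\sum_k(\theta_{p,k}-\theta_{p,j})_+.$$

Its exponential is $\max_S\prod_{k\in S}\pi_{p,k}/\pi_{p,j}$. This is the largest subset potential of Jia and Ouyang, with $j$ in the role of the optimal arm.

The *margin* $\ell(\theta)$ is the smallest level of a non-leading arm. Equivalently, it is the smallest difference between a player's two largest logits. With $\ell_t=\ell(\theta_t)$, we have

$$e^{-\ell_t}/K\le q_t\le Ce^{-\ell_t}.\tag{2.1}$$

A *face* is a product $F=\prod_pF_p$ of nonempty sets of arms. The face of $\theta$ at height $v\ge0$ has $F_p(v)=\{j:\ell_{p,j}\le v\}$. We write $F_t(v)$ for the face of $\theta_t$. The faces determine the state:

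$$\theta_{p,j}=\int_0^\infty\left(\frac{\mathbf 1\{j\in F_p(v)\}}{|F_p(v)|}-\frac1{K_p}\right)dv,\qquad\ell(\theta)=\int_0^\infty\mathbf 1\{|F(v)|=1\}\,dv.\tag{2.2}$$

To check the first identity, sort one player's logits in decreasing order. Then $\ell_{(m+1)}-\ell_{(m)}=m(\theta_{(m)}-\theta_{(m+1)})$. Both sides therefore have the same consecutive differences, and both sum to zero.

The proof treats each height $v$ separately. While the margin is below $v$, the face $F(v)$ is essentially fixed. Each passage of the margin through $v$ has a cost, which depends on this face and on the leader. Reaching margin $h$ at a non-equilibrium profile requires a costly passage at nearly every height below $h$, and these costs add up.

*Proof of Theorem 2.1.* We use two estimates, proved in Sections 2.2 and 2.1 respectively.

**Lemma 2.3** (Regular trajectories)**.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le\exp(-cL^{7/6})$ on which the following hold.*

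*(i) $\sum_{t\le T}(q_t+\mathbf 1\{A_t\ne\hat a_t\})\le L^4$. In particular, at most $KL^4e^h$ rounds $t\le T$ have $\ell_t\le h$.*

*(ii) If the margin is at most $h$ throughout $[s,t]\subseteq[0,T]$, then $F_s(v)=F_t(v)$ for all $v\ge h$ outside a set of measure at most $CL^{2/3}$.*

*(iii) At time $t\le T$, every level is at most $\max_{s\le t}\ell_s+CL^{2/3}$. Moreover $\ell_t\le L+C$ and $\theta_{t,p,j}\ge-L/K_p-CL^{2/3}$.*

**Lemma 2.4** (Failure probability)**.** *Let $E_h$ be the event that $\hat a_t\notin\mathcal N$ and $\ell_t\ge h$ for some $t\le T$. There is a constant $\bar\kappa$, with $\bar\kappa\ge\kappa$ if $\kappa\le1$ and $\bar\kappa>1$ if $\kappa>1$, such that for all $h\ge0$,*
$$\mathbb P(\mathcal G\cap E_h)\le\exp\big(-\bar\kappa h+CL^{3/4}\log L\big).$$

**1. Regret decomposition.** Suppose that $\hat a_t\in\mathcal N$ and that $q_t$ is below a small constant. Then each leading arm is a best response and still leads after the update. Thus

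$$\mathbb E_t\big[\max_j\theta_{t+1,p,j}\big]-\max_j\theta_{t,p,j}=\eta_p(1-q_{t,p})\Delta^\pi_{t,p},\qquad\Delta^\pi_{t,p}\le q_t.$$

In every other round, the summand of $B_T$ is at least $c$, while the regret and the logit increments are bounded. Summing gives

$$\Big|R_{T,p}-\frac1{\eta_p}\mathbb E\big[\max_j\theta_{T,p,j}\big]\Big|\le CB_T.\tag{2.3}$$

**2. The failure term.** On $\mathcal G$, we group the rounds by their margin and obtain

$$\sum_{t<T}\left(\mathbf 1\{\hat a_t\notin\mathcal N\}+q_t^2\right)\le CL^4\Big(1+\sum_{h=0}^{\lceil L+C\rceil}e^h\mathbf 1_{E_h}\Big).\tag{2.4}$$

If $\kappa\le1$, Lemma 2.4 gives $B_T\le T^{1-\kappa+o(1)}$. Since $\|\theta_T\|\le CL$ by Lemma 2.7, (2.3) gives the upper bound in (b). The lower bound is Lemma 3.1.

Now let $\kappa>1$, and let $\sigma$ be the first time with $\ell_\sigma\ge L-5\log L$. On $\mathcal G$ we have $\sigma\le T/2$. Let $\mathcal S$ be the event that $\sigma\le T/2$, that $\hat a_\sigma\in\mathcal N$, and that $\ell_t\ge L/2$ on $[\sigma,T]$. Lemmas 2.4 and 2.8(iv) give $\mathbb P(\mathcal S^c)\le T^{-c}$.

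On $\mathcal G\cap\mathcal S$, the leader does not change after $\sigma$, so the rounds in $[T/2,T)$ contribute at most $CL^4T^{-1/2}$ to the failure term. On $\mathcal G\setminus\mathcal S$, we use (2.4) and

$$e^h\,\mathbb P(\mathcal G\cap E_h\setminus\mathcal S)\le e^h\,\mathbb P(\mathcal G\cap E_h)^{1/\bar\kappa}\,\mathbb P(\mathcal S^c)^{1-1/\bar\kappa}\le T^{-c}.$$

The event $\mathcal G^c$ contributes at most $CT\,\mathbb P(\mathcal G^c)$. Hence $B_T-B_{\lceil T/2\rceil}\le T^{-c}$. Summing over dyadic horizons proves $\sup_TB_T<\infty$.

**3. The post-convergence term.** Still with $\kappa>1$, apply Lemma 2.8(iv) at time $\sigma$ with $x=L^{2/3}$, and use Lemma 2.3(iii). With probability at least $1-C\exp(-cL^{2/3})$, all non-leading levels at time $T$ equal $L+O(L^{2/3})$. On this event, (2.2) gives

$$\max_j\theta_{T,p,j}=\frac{K_p-1}{K_p}L+O(L^{2/3}).$$

Since $\|\theta_T\|\le CL$, the same estimate holds in expectation. With (2.3), this proves (a). □

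### 2.1 Proof of the failure probability bound

For a profile $a$ in a face $F$, put $m_p=|F_p|$ and define the costs of an ascent and a descent:

$$c^+(a,F)=\sum_{\substack{e\text{ improving}\\a^e\in F}}\frac{\lambda_e}{m_p},\qquad
c^-(a,F)=\sum_{\substack{e\text{ worsening}\\a^e\in F}}\frac{|\lambda_e|}{m_p}+\sum_p\Big(2-\frac2{m_p}\Big)-\mathbf 1\{|F|>1\}.$$

Both are nonnegative, and both vanish for $F=\{a\}$. The last two terms of $c^-$ do not depend on the rewards. They measure how unlikely it is that several arms come back at the same time.

Let $\bar\kappa$ be the smallest of $\kappa_{\rm trap}$ and the numbers $c^-(a,F)+c^+(b,F)$ with $a\in F\cap\mathcal N$ and $b\in F\setminus\mathcal N$. Note that $\kappa_{\rm trap}=\min_{b\notin\mathcal N}c^+(b,\mathcal A)$.

**Lemma 2.5** (Costs)**.** *We have $\bar\kappa\ge\kappa$ if $\kappa\le1$, and $\bar\kappa>1$ if $\kappa>1$. There is also $\delta>0$ such that $c^-(a,F)+c^+(b,F)\ge\delta$ for $|F|>1$ and $a,b\in F$, unless an improving edge leads from $a$ to $b$.*

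*Proof.* Let $a\in F\cap\mathcal N$ and $b\in F\setminus\mathcal N$. If two players have $m_p\ge2$, then $c^-(a,F)>1$. If only one does, with $m_p=m$, then

$$c^-(a,F)+c^+(b,F)\ge\frac{m-2+|\lambda(a,b)|+\lambda(b,a)}m\ge\frac{m-2}m+\frac2m\kappa.$$

This proves the first claim. For the second, $c^-(a,F)\ge1/3$ if $|F|>2$. If $|F|=2$, the sum vanishes only when $a$ is the worse profile and $b$ the better one. □

For states led by $a$, define

$$U_a(\theta)=\sum_{e\text{ improving}}\lambda_e\theta_e,\qquad D_a(\theta)=\sum_{e\text{ worsening}}|\lambda_e|\theta_e-2\sum_p\theta_{p,a_p}+\ell(\theta).$$

By (2.2), two such states $\theta,\theta'$, with faces $F,F'$, satisfy

$$\begin{aligned}U_a(\theta)-U_a(\theta')&=\int_0^\infty\big(c^+(a,F(v))-c^+(a,F'(v))\big)\,dv,\\
D_a(\theta)-D_a(\theta')&=\int_0^\infty\big(c^-(a,F(v))-c^-(a,F'(v))\big)\,dv.\end{aligned}\tag{2.5}$$

Let $\mathcal C_a$ be the set of states with leader $a$ and margin at least $\sqrt L$. Call a path *admissible* if it stays in $\mathcal C_a$ and satisfies $\sum_t(q_t+\mathbf 1\{A_t\ne a\})\le L^4$.

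**Lemma 2.6** (Transition estimate)**.** *Let $\theta,\theta'\in\mathcal C_a$, and start the chain at $\theta$.*

*(i) The probability of coming within distance 1 of $\theta'$ along an admissible path is at most $C\exp(U_a(\theta')-U_a(\theta))$.*

*(ii) The probability of doing so with the margin never exceeding $\ell(\theta)+2$ is at most $L^C\exp(D_a(\theta)-D_a(\theta'))$.*

We prove this in Section 2.1.1, and first use it.

*Proof of Lemma 2.4.* We may assume $h\ge8L^{3/4}\log L$, since otherwise the bound is trivial. Fix a trajectory in $\mathcal G\cap E_h$, and stop it at the first time that realizes $E_h$.

*Selecting excursions.* An *excursion* is a maximal time interval of the stopped trajectory on which $\ell_t\ge\sqrt L$. Its leader is constant, and its *height* is its largest margin. The last excursion has height at least $h$ and a leader outside $\mathcal N$. The margin can decrease only when $A_t\ne\hat a_t$, so there are at most $L^4+1$ excursions.

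Let $N(w)$ count those of height at least $w$. There is $w=iL^{3/4}$, with $1\le i\le\lceil6\log L\rceil$, such that

$$k:=N(w)\le2N(w+L^{3/4}).\tag{2.6}$$

Otherwise we would have $N(L^{3/4})>2^{6\log L}>L^4+1$.

Keep these $k$ excursions. Let the $r$th have leader $a^{(r)}$ and height $h_r$. Let $\theta^-_r,\theta^\circ_r,\theta^+_r$ be its first state, a state of largest margin, and its last state. Denote their faces by $F_r^-,F_r^\circ,F_r^+$, and set

$$\Gamma=\sum_{r=1}^k\Big(U_{a^{(r)}}(\theta_r^-)-U_{a^{(r)}}(\theta_r^\circ)+D_{a^{(r)}}(\theta_r^+)-D_{a^{(r)}}(\theta_r^\circ)\Big).$$

*Probability of a skeleton.* Partition $\{\|\theta\|\le CL\}$ into at most $L^C$ cells of diameter at most 1. The *skeleton* of the trajectory records the ranks of the kept excursions among all excursions, their leaders, and the cells of the $3k$ states. For each $k$, there are at most $L^{Ck}$ skeletons.

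Fix a skeleton. The start of an excursion of given rank is a stopping time, and so is its first visit to the cell of $\theta_r^\circ$. After that visit, the margin can rise by at most 2 during the excursion. We apply Lemma 2.6(i) at the first of these times and Lemma 2.6(ii) at the second. Since $U_a$ and $D_a$ are Lipschitz, the trajectories of $\mathcal G\cap E_h$ with this skeleton have total probability at most

$$L^{Ck}e^{-\Gamma},\tag{2.7}$$

where $\Gamma$ is computed from any one of them.

*Splitting the cost by height.* For $v<h_r$, the face $F_r^\circ(v)$ is the singleton $\{a^{(r)}\}$. For $v\ge h_r$, the three faces of excursion $r$ agree outside a set of measure $CL^{2/3}$, by Lemma 2.3(ii). Thus (2.5) gives

$$\Gamma\ge\int_0^\infty\gamma(v)\,dv-CkL^{2/3},\qquad\gamma(v)=\sum_{r:\,h_r>v}\Big(c^+(a^{(r)},F_r^-(v))+c^-(a^{(r)},F_r^+(v))\Big)\ge0.$$

Fix $v\in(w,h)$, and list in order the excursions with $h_r>v$. Two consecutive ones $r<r'$ form a *link*. It is *broken* if $F_r^+(v)\ne F_{r'}^-(v)$. We add an initial link to the first excursion $r$ of the list, which is broken if $F_r^-(v)\ne\mathcal A=F_0(v)$. Let $\beta(v)$ be the number of broken links.

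The kept excursions and the gaps before them cut time into $2k$ pieces. A broken link spans a piece on which the margin is at most $v$, and whose endpoints have different faces at height $v$. Different links span different pieces. Lemma 2.3(ii) therefore gives

$$\int_w^h\beta(v)\,dv\le CkL^{2/3}.\tag{2.8}$$

An unbroken link from $r$ to $r'$ contributes $c^-(a^{(r)},F)+c^+(a^{(r')},F)$ to $\gamma(v)$, where $F$ is the common face. Here $|F|>1$, because excursion $r$ ends with margin at most $\sqrt L+C<v$. An unbroken initial link contributes $c^+(a^{(r)},\mathcal A)$.

*Adding the costs.* For $w<v<w+L^{3/4}$, the list has at least $k/2$ excursions, by (2.6). By (A3), $|\mathcal A|$ consecutive links cannot all follow improving edges. Lemma 2.5 gives

$$\gamma(v)\ge\delta\Big(\frac k{2|\mathcal A|}-2-\beta(v)\Big).$$

For $w+L^{3/4}\le v<h$, the list ends with a leader outside $\mathcal N$. Either its first leader is outside $\mathcal N$, or some link leaves $\mathcal N$. In both cases $\gamma(v)\ge\bar\kappa(1-\beta(v))$. Integrating and using (2.8), we obtain

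$$\Gamma\ge\bar\kappa h-CL^{3/4}\log L+k\big(cL^{3/4}-CL^{2/3}\big).$$

We insert this in (2.7) and sum over skeletons. The lemma follows because $\sum_{k\ge1}L^{Ck}\exp(-k(cL^{3/4}-CL^{2/3}))\le1$ for large $L$. □

#### 2.1.1 Proof of the transition estimate

*Proof of Lemma 2.6.* An admissible path has $\sum_tq_t^2\le CL^4e^{-\sqrt L}=o(1)$. By Lemma 2.8(i), the process $\exp(-U_a(\theta_t)-C\sum_{s<t}q_s^2)$ is a supermartingale until it leaves $\mathcal C_a$. The maximal inequality proves (i).

For (ii), we find a nearly invariant measure and then spread the initial state over a small ball.

*A nearly invariant measure.* Let $\mathcal C'$ be the convex set of states with leader $a$ and margin at least $\sqrt L-1$. Let $\Phi_{b,X}$ be the update map for profile $b$ and rewards $X$. Its derivative has diagonal blocks $I-\eta_pX_p\mathsf C(\pi_p)$, where $\mathsf C(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top$. The matrix $\mathsf C(\pi_p)$ is positive semidefinite, with trace $2q_p+O(q_p^2)$. Since $X_p\ge0$, the derivative is symmetric with eigenvalues in $[1/2,1]$ on $\mathcal C'$. Thus $\Phi_{b,X}$ is injective and 1-Lipschitz there.

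Let $\alpha_e=\lambda_e$ on worsening edges and $\alpha_e=0$ otherwise. Define

$$\varpi(\theta)=\exp\Big(2\sum_p\theta_{p,a_p}+\sum_e\alpha_e\theta_e\Big)=e^{\ell(\theta)-D_a(\theta)}.$$

Start from the measure with density $\varpi$ on $\mathcal C'$. After one round, its density at $y\in\mathcal C'$, divided by $\varpi(y)$, is

$$\sum_b\mathbb E_b\left[\frac{\varpi(z)}{\varpi(y)}\,\frac{\pi_b(z)}{\det\Phi_{b,X}'(z)}\right],\qquad z=\Phi_{b,X}^{-1}(y).\tag{2.9}$$

Here $\pi_b$ is the probability of profile $b$, and terms with no preimage in $\mathcal C'$ are omitted. We expand each term, evaluating $q$, $q_p$ and $\pi_e$ at $y$.

For $b=a$, we have $\pi_a(z)=1-q+O(q^2)$ and

$$\frac{\varpi(z)}{\varpi(y)}=1-2\sum_p\eta_pX_pq_p+\sum_e\alpha_e\eta_pX_p\pi_e+O(q^2),\qquad\det\Phi'=1-2\sum_p\eta_pX_pq_p+O(q^2).$$

For $b=a^e$, up to factors $1+O(q)$, we have

$$\frac{\varpi(z)}{\varpi(y)}=e^{(2-\alpha_e)\eta_pX_p},\qquad\pi_b(z)=\pi_ee^{-2\eta_pX_p},\qquad\det\Phi'=1.$$

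The remaining profiles contribute $O(q^2)$. Since $q=\sum_e\pi_e$, the ratio (2.9) is at most

$$1+\sum_e\pi_e\psi_{a,e}(\alpha_e)+Cq^2=1+Cq^2.$$

Let $P'$ be the transition kernel killed outside $\mathcal C'$ and multiplied by $e^{-Cq^2}$ at the arrival state. We have shown that $\varpi P'\le\varpi$ as measures.

*Spreading the initial state.* Let $\rho$ be the probability in (ii), and assume $\rho>0$. By (2.1), the path in (ii) lasts at most $t_0=\lceil CL^4e^{\ell(\theta)}\rceil$ rounds. Extend it by $t_1=\lceil e^{\ell(\theta')}\rceil\le Ct_0$ rounds in which $a$ is played. This has conditional probability at least $c$, and keeps the state in a ball $V$ of constant radius around $\theta'$.

Apply the same actions and rewards from any $\tilde\theta$ with $\|\tilde\theta-\theta\|\le L^{-5}$. The two paths stay within $L^{-5}$ of each other, since the updates are 1-Lipschitz. The gradient of $\log\pi_b$ has norm at most $C(q+\mathbf 1\{b\ne a\})$. The log-likelihoods of the two paths therefore differ by at most $CL^{-5}L^4$.

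So, with probability at least $c\rho$, the chain started at $\tilde\theta$ spends $t_1$ rounds in $V$ by time $t_0+t_1$. Until those rounds are completed, it stays in $\mathcal C'$ and has $\sum_tq_t^2\le1$. We integrate over $\tilde\theta$ against $\varpi$ and use $\varpi P'\le\varpi$:

$$L^{-C}\varpi(\theta)\,\rho\,t_1\le\sum_{t\le t_0+t_1}\big(\varpi(P')^t\big)(V)\le Ct_0\,\varpi(\theta').$$

Hence $\rho\le L^Ce^{\ell(\theta)-\ell(\theta')}\varpi(\theta')/\varpi(\theta)$, which is (ii). □

### 2.2 Supporting results

**Lemma 2.7** (Elementary bounds)**.**

*(i) For $t\le T$, we have $\|\theta_t\|\le CL$ and $\ell_t\le L+C$.*

*(ii) Playing a profile $b$ cannot decrease a difference $\theta_{p,b_p}-\theta_{p,j}$, or increase the logit of an unplayed arm.*

*(iii) (Forcing.) For $\delta_0,q_1\in(0,1/2)$, there are $r$ and $c>0$ with the following property. If $\pi_{p,b_p}\ge\delta_0$ for all $p$, then with probability at least $c$ the profile $b$ is played in the next $r$ rounds, after which it leads and $q\le q_1$.*

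*Proof.* Part (ii) follows from $X\ge0$.

Since $e^{-\theta_{p,j}}\pi_{p,j}\le1$, each $e^{-\theta_{p,j}}$ grows by at most $e^{\eta_p}-1$ per round. As the logits sum to zero, this gives the first bound in (i). The difference between a leading logit and another one grows by at most $2\eta_pq_t$. Thus $\ell_{t+1}\le\ell_t+Ce^{-\ell_t}$, which also holds when the leader changes, because $\ell_t$ is then bounded. So $e^{\ell_t}$ grows by at most $C$ per round.

For (iii), require that $b$ be played in each round, and that the players in turn receive a reward of at least $\mu_p(b)/2$. By (ii), each round has probability at least $\delta_0^n\min_p\mu_p(b)/2$. The differences $\theta_{p,b_p}-\theta_{p,j}$ start above $\log\delta_0$. While $1-\pi_{p,b_p}>q_1/n$, they grow by at least $\eta_p\mu_p(b)q_1/(2n)$ in each turn of $p$. □

We next describe the dynamics near a profile $a$, allowing a change of measure that we use in Section 3. Choose a set $S$ of edges at $a$. Put $\alpha_e=\lambda_e\mathbf 1\{e\in S\}$ and $\langle\alpha,\theta\rangle=\sum_e\alpha_e\theta_e$. The *$S$-tilted law* reweights each round in proportion to $\exp(-\langle\alpha,\theta_{t+1}-\theta_t\rangle)$. For $S=\varnothing$, it is the original law.

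Let $s_e$ be the sign of $-\psi_{a,e}'(\alpha_e)$. Outside $S$, it is $+1$ on improving edges and $-1$ on worsening edges. On $S$, strict convexity reverses these signs.

A *phase* with threshold $q_0$ starts at a stopping time at which $a$ leads and $q\le q_0$. It ends when $q>q_0$, or at time $T$. The threshold is always below a small constant $\bar q$, chosen so that $a$ still leads at the end of the phase.

**Lemma 2.8** (Phases)**.** *For small enough $\bar q$, the following hold with constants independent of $q_0\le\bar q$.*

*(i) During a phase, the original law satisfies $\mathbb E_t\exp(-\langle\alpha,\theta_{t+1}-\theta_t\rangle)=1+O(q_t^2)$.*

*Under the $S$-tilted law, conditionally on the history at the start of the phase:*

*(ii) The expected sum of $q_t$ over the phase is at most $CL$.*

*(iii) The probability that $s_e\theta_e$ falls by $x$ from its initial value during the phase is at most $e^{-cx}$.*

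*(iv) If every $s_e$ is $-1$, the probability that the margin falls by $x$ during the phase is at most $Ce^{-cx}$.*

By (2.1), a phase ends before $T$ only if the margin falls below $\log(C/q_0)$. So (iv) also bounds the probability of an early end.

*Proof.* The profile $a$ has probability $1-q+O(q^2)$, and changes each $\theta_e$ by $-\eta_pX_p\pi_e$. The profile $a^e$ has probability $\pi_e(1+O(q))$. It changes $\theta_e$ by $\eta_pX_p+O(q)$, and the other non-leading logits by $O(q)$. The remaining profiles have probability $O(q^2)$. The expectation in (i) is therefore $1+\sum_e\pi_e\psi_{a,e}(\alpha_e)+O(q^2)=1+O(q^2)$.

The increment of $\theta_e$ is $\eta_pX_p(\mathbf 1\{A_p=j\}-\pi_e)$. By the same expansion, its tilted mean is $\pi_e(-\psi_{a,e}'(\alpha_e)+O(q))$. Hence

$$\text{the increment of }s_e\theta_e\text{ has mean in }[c\pi_e,C\pi_e]\text{ and second moment at most }C\pi_e.\tag{2.10}$$

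The sum $\sum_es_e\theta_e$ has drift at least $cq$ and is bounded by $CL$, which proves (ii). The increments are bounded, so (2.10) makes $\exp(-cs_e\theta_e)$ a supermartingale for small $c$. This proves (iii). Part (iv) follows from (iii) and the identity

$$\theta_{p,j}-\theta_{p,a_p}=\theta_{p,j}+\sum_{k\ne a_p}\theta_{p,k}.\tag{2.11}$$

□

*Proof of Lemma 2.3.* We first bound $\sum_tq_t$, and then show that arms far above the margin hardly move.

*How a phase ends.* Consider an untilted phase with threshold $\bar q$, started with $q\le q_1$. We claim that, for a small constant $q_1$, the following has probability at least $3/4$: the phase lasts until $T$, or it ends with $\pi_e\ge c$ for some improving edge.

Let $q_p^+$ and $q_p^-$ be the total probabilities of the improving and worsening arms of $p$. Fix a small $\delta_1\in(0,1)$, and let $\tau_p$ be the first time with $q_p^+\ge\delta_1q_p^-$.

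Before $\tau_p$, take a worsening arm $j$. By (2.10) and (2.11), the increment of $\theta_{p,j}-\theta_{p,a_p}$ has mean at most $-cq_p^-$ and second moment at most $Cq_p^-$. As in Lemma 2.8(iii), this difference rises by $x$ with probability at most $e^{-cx}$.

At $\tau_p$, let $e$ be the most likely improving edge of $p$. By Lemma 2.8(iii), the probability that $\theta_{p,j}-\theta_e$ later rises by $x$, for some worsening $j$, is at most $Ce^{-cx}$.

Fix $x$ so that none of these rises occurs, for any player, with probability at least $3/4$. Take $q_1<\bar qe^{-x}/(4n)$. If the phase ends before $T$, some player has $q_p>\bar q/n$. Had $\tau_p$ not occurred, we would have $q_p\le2q_p^-\le4e^xq_1$, a contradiction. So it has occurred, and $q_p^-\le Ke^xq_p^+/\delta_1$. Thus $q_p^+\ge c$, which proves the claim.

*Part (i).* From any stopping time, force the current leader until $q\le q_1$, and run a phase. By the claim and Lemma 2.8(ii), with probability at least $1/2$ the phase ends as above and has $\sum_tq_t\le CL$. If it ends before $T$, force $a^e$ and repeat. By (A3), there are at most $|\mathcal A|$ repetitions.

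Hence, from any stopping time, the remaining sum of $q_t$ up to $T$ is at most $CL$ with probability at least $c$. Applying this $\lceil L^2\rceil$ times gives

$$\mathbb P\Big(\sum_{t\le T}q_t>CL^3\Big)\le e^{-cL^2}.$$

The process $\exp\big(\sum_{s<t}(\mathbf 1\{A_s\ne\hat a_s\}-2q_s)\big)$ is a supermartingale. So (i) fails with probability at most $2e^{-cL^2}$. Its second statement follows from (2.1).

*Part (ii).* Call arm $(p,j)$ *slow* if $\ell_{p,j}\ge\ell+\sqrt L$. By (2.2), its logit is at least $\ell+\sqrt L/K$ below the leading logit. Hence $\pi_{p,j}\le Kqe^{-\sqrt L/K}$.

As long as $\sum_tq_t\le L^4$, the probabilities of slow arms sum to at most $\zeta=CL^4e^{-\sqrt L/K}$. By successive conditioning, slow arms are played in $r$ of those rounds with probability at most $\zeta^r$. Let $\mathcal G$ be the event that (i) holds and that slow arms are played in at most $L^{2/3}$ rounds up to $T$. Then $\mathbb P(\mathcal G^c)\le\exp(-cL^{7/6})$. On $\mathcal G$, the absolute increments of slow logits sum to at most $CL^{2/3}$.

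Let $J$ bound the change of any level in one round, and put $h'=h+\sqrt L+3J$. Since the logits sum to zero,

$$\ell_{p,j}=-K_p\theta_{p,j}+\sum_k(\theta_{p,j}-\theta_{p,k})_+.$$

Suppose that $\max\{\ell_{p,j},h'\}$ changes in a round with margin at most $h$. Then $\ell_{p,j}\ge h'-J$ before the round. The $k$th term can change only if $\theta_{p,k}<\theta_{p,j}$ before or after the round, which implies $\ell_{p,k}\ge h'-3J$ before it. So the change is at most $C$ times the increments of slow logits.

Therefore $\max\{\ell_{p,j},h'\}$ changes by at most $CL^{2/3}$ between $s$ and $t$. Summing over arms proves (ii).

*Part (iii).* Apply (ii) with $s=0$, where $F_0(v)=\mathcal A$ for all $v$. Then use Lemma 2.7(i) and $\min_j\theta_{p,j}=-\max_j\ell_{p,j}/K_p$. □

## 3 The matching polynomial lower bound

We now realize the two failure mechanisms by a change of measure.

**Lemma 3.1.** *Under (A1)–(A3), for any positive learning rates, $R_T\ge T^{1-\kappa-o(1)}$.*

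*Proof.* Fix a small $\varepsilon>0$. All phases have threshold $q_0=\varepsilon^2$, and forcing is used to reach $q\le q_1$, where $q_1$ is small enough in terms of $\varepsilon$. Lower bounds $c$ on probabilities may depend on $\varepsilon$. The constants multiplying $\varepsilon$ do not.

We construct a law $\widetilde{\mathbb P}$ that is tilted during at most two phases and follows the original dynamics otherwise. A tilted phase is aborted if its sum of $q_t$ exceeds $L/\varepsilon$. By Lemma 2.8(ii), this has conditional probability at most $C\varepsilon$. Each tilted phase has $\sum_tq_t^2\le2\varepsilon L$, so Lemma 2.8(i) gives

$$\frac{d\mathbb P}{d\widetilde{\mathbb P}}=\exp\Big(\sum_{\text{tilted phases}}\langle\alpha,\theta_{\rm end}-\theta_{\rm start}\rangle+O(\varepsilon L)\Big).\tag{3.1}$$

This ratio lies between $T^{-C}$ and $T^C$. Hence $\widetilde{\mathbb P}(\mathcal G^c)=o(1)$, and we may use Lemma 2.3 at each stage at a cost of $o(1)$ in probability. For small $\varepsilon$, every round with $\hat a_t\notin\mathcal N$ and $q_t\le q_0$ has Nash regret bounded below by a positive constant.

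**1. Staying in a trap.** Let $a\notin\mathcal N$ attain $\kappa_{\rm trap}$. Force $a$, and run a phase tilted on all its improving edges. Every $s_e$ is then $-1$. By Lemma 2.8(iv), with $\widetilde{\mathbb P}$-probability at least $c$, the forcing succeeds, the phase lasts until $T$, and $\mathcal G$ holds.

On this event, $\theta_{T,e}\ge-L/K_p-o(L)$ for every edge. So (3.1) is at least $T^{-\kappa_{\rm trap}-C\varepsilon}$. The regret on this event is at least $cT$, and therefore

$$R_T\ge T^{1-\kappa_{\rm trap}-C\varepsilon}.\tag{3.2}$$

**2. Relapsing from an equilibrium.** Let $a\in\mathcal N$ and $e=(p,j)$ attain $\kappa_{\rm rel}$. Put $b=a^e$, and let $\bar e=(p,a_p)$ be the edge at $b$ that leads back to $a$. Call an arm *outside* if neither $a$ nor $b$ uses it.

On $\mathcal G$, Lemma 2.3(iii) and the zero sum of the logits give, at all times up to $T$,

$$-\frac L{K_p}-o(L)\le\min\{\theta_{p,a_p},\theta_{p,j}\}\le\frac{K_p-2}{2K_p}L+o(L).\tag{3.3}$$

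This interval has length $L/2+o(L)$. We proceed in three stages.

*Converging to $a$.* Force $a$, and run an untilted phase until the margin reaches $(1-\varepsilon)L$. By Lemmas 2.8(iv) and 2.3(i), this happens within $o(T)$ rounds with probability at least $c$. By Lemma 2.3(iii) and (2.2), each non-leading logit of each player $p'$ then equals $-(1-\varepsilon)L/K_{p'}+o(L)$.

*Leaving $a$.* Run a phase tilted on $\{e\}$. Now $s_e=+1$, and all other signs are $-1$. By Lemma 2.8(ii)–(iii), with conditional probability at least $1/2$, the phase is not aborted, $\theta_e$ never falls by $\sqrt L$, and no outside logit rises by $\sqrt L$.

On $\mathcal G$, we have $\theta_{p,a_p}\le(1-1/K_p)L+o(L)$. Hence $\pi_e\ge T^{-1+\varepsilon/K_p-o(1)}$ throughout the phase. Since $\sum_tq_t\le L/\varepsilon$, the phase ends within $o(T)$ rounds, with $q>q_0$. At its end,

$$\theta_{p',k}\le-(1-\varepsilon)L/K_{p'}+o(L)\quad\text{for every outside arm }(p',k).\tag{3.4}$$

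Outside arms thus have probability $o(1)$, and so $\pi_e\ge q_0/2$.

*Settling at $b$.* Force $b$. Then run a phase tilted on $\{\bar e\}$, stopped when $\pi_{\bar e}\le T^{-1+2\varepsilon}$. Until an outside arm is played, (3.4) persists by Lemma 2.7(ii). For an outside arm of a player $p'\ne p$, it gives $\pi_{p',k}\le T^{-1+\varepsilon+o(1)}$. For an outside arm of $p$, it gives

$$\pi_{p,k}=\sqrt{\pi_{p,a_p}\pi_{p,j}}\;\exp\Big(\theta_{p,k}-\frac{\theta_{p,a_p}+\theta_{p,j}}2\Big)\le\sqrt{\pi_{\bar e}}\;T^{-(1-\varepsilon)/2+o(1)}.$$

In both cases, the probability is at most $\pi_{\bar e}T^{-\varepsilon/2+o(1)}$. Tilting changes it by a bounded factor, and $\sum_tq_t\le L/\varepsilon+1$. So, with probability $1-o(1)$, no outside arm is played during the phase. In that case $\theta_{p,a_p}+\theta_{p,j}$ does not decrease.

Since $s_{\bar e}=-1$, with probability at least $3/4$ the logit $\theta_{p,a_p}$ never rises by more than a fixed constant. For small $q_1$, these two facts keep $q$ below $q_0$. Thus, with conditional probability at least $1/2$, the phase reaches $\pi_{\bar e}\le T^{-1+2\varepsilon}$ without being aborted. This takes at most $T^{1-2\varepsilon}L/\varepsilon=o(T)$ rounds.

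At that point $q\le CT^{-1+2\varepsilon}$. With conditional probability at least $c$, the profile $b$ is then played in each of the next $\lfloor T^{1-2\varepsilon}\rfloor$ rounds. Note that $b\notin\mathcal N$, since $\bar e$ is improving.

*The likelihood ratio.* With $\widetilde{\mathbb P}$-probability at least $c$, all stages succeed and $\mathcal G$ holds. In each tilted phase, the tilted logit is the smaller of $\theta_{p,a_p}$ and $\theta_{p,j}$. By (3.3), it moves by at most $L/2+o(L)$. So (3.1) is at least

$$T^{-(|\lambda(a,b)|+\lambda(b,a))/2-C\varepsilon}=T^{-\kappa_{\rm rel}-C\varepsilon}.$$

The regret on this event is at least $cT^{1-2\varepsilon}$, which gives $R_T\ge T^{1-\kappa_{\rm rel}-C\varepsilon}$. We combine this with (3.2) and let $\varepsilon\downarrow0$. □

## References

Dorian Baudry. Improved regret for Stochastic Gradient Bandits. Research note, version 1, 16 November 2026.

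Dorian Baudry, Emmeran Johnson, Simon Vary, Ciara Pike-Burke, and Patrick Rebeschini. Does stochastic gradient really succeed for bandits? In *Advances in Neural Information Processing Systems*, 2025.

Jing Dong, Baoxiang Wang, and Yaoliang Yu. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. In *International Conference on Artificial Intelligence and Statistics*, 2024.

Mark Freidlin and Alexander Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

Amélie Héliou, Johanne Cohen, and Panayotis Mertikopoulos. Learning with bandit feedback in potential games. In *Advances in Neural Information Processing Systems*, 2017.

Josef Hofbauer and Karl Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

Yanwei Jia and Du Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. *arXiv:2607.29593*, 2026.

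Tor Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. *arXiv:2603.26547*, 2026.

Mingxiao Li, Wenhai Lai, and Hongyu Wang. Characterizing oblivious common-reward multi-player bandits: universal stationarity, coordination traps, and certified global rates. *arXiv:2610.29673*, 2026.

Jincheng Mei et al. Small steps no more: global convergence of stochastic gradient bandits for arbitrary learning rates. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2502.07141.

Dov Monderer and Lloyd Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.

David Siegmund. Importance sampling in the Monte Carlo study of sequential tests. *The Annals of Statistics*, 4(4):673–684, 1976.
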